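# Limits of Efficient Model Reuse: Nearly Tight Bounds for Recurring Parities under LPN

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a concept returns in a data stream, one hopes to reuse what was learned during its earlier visits. We determine how much an efficient learner can gain in this way for a basic class. The stream has $K$ epochs with announced boundaries, and each epoch is labeled without noise by one of $N$ unknown parities on $d$ bits. Here $N\ge2$ is fixed and $K$ is polynomial in $d$. With unlimited computation, $O(d+K)$ mistakes suffice. Assuming that learning parity with noise (LPN) is hard at every noise rate $d^{-1+\epsilon}$, we prove that every polynomial-time learner makes $\Omega(d^{1-\epsilon}K^{1-1/N}+K)$ mistakes in the worst case. We also give a deterministic polynomial-time learner that makes $O(dK^{1-1/N}+K)$ mistakes, with no hardness assumption. Under exponential hardness of LPN, our bounds determine the trade-off between time and mistakes within a factor $\log d$, for time budgets from $d^{\Theta(N)}$ to $2^{d^{1-\epsilon}}$.

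## 1 Introduction

The rule that labels a data stream may change while the stream is being collected. This is known as *concept drift* [Gama et al., 2014]. Often a few concepts take turns, and each visit is too short to train a good model. The learner must then combine evidence from several visits, without being told which of them belong together.

Zhao, Cai and Zhou [2018] address drift with CONDOR, a framework for model reuse. It cuts a stream of length $T$ into epochs $S_1,\dots,S_K$, builds each new model from earlier ones, and predicts by exponential weights over the model pool. For any base models and any convex loss with values in $[0,1]$, their Theorem 3 bounds the cumulative loss by

$$
L_T\le B+O\big(\sqrt{TK\log K}\big),\qquad B=\sum_k\min_{h\in\mathcal H_k}L_{S_k}(h).\tag{1}
$$

Here $\mathcal H_k$ is the pool available before epoch $k$, and $L_{S_k}(h)$ is the loss of $h$ on that epoch.

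The benchmark $B$ is produced by the algorithm itself. Thus (1) gives a benefit from recurrence only if good models reach the pool. The natural improvement is to replace $B$ by a one-time cost for learning each concept. Statistically this is possible. For $N$ parities on $d$ bits, halving [Littlestone, 1988] over all concepts and assignments of epochs makes at most $Nd+K\log_2N$ mistakes. A single parity is also easy computationally, since Gaussian elimination learns it with at most $d$ mistakes.

In this paper, we determine how much of this improvement survives a bound on running time. The table gives the worst-case number of mistakes for noiseless parities, announced boundaries, fixed $N\ge2$ and $K\le\mathrm{poly}(d)$.

| Learner | Mistakes |
|---|---|
| Optimal, with unlimited time | $\Theta(d+K)$ |
| Restarting in each epoch | $O(Kd)$ |
| Plain linearization | $O(d^N+K)$ |
| **Ours, in polynomial time** | $O(dK^{1-1/N}+K)$ |
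| **Any polynomial-time learner, under low-noise LPN** | $\Omega(d^{1-\epsilon}K^{1-1/N}+K)$ |

For example, with two concepts and $K=d$, the statistical optimum is of order $d$ and both baselines give $d^2$. Under LPN, the polynomial-time optimum is $d^{3/2-o(1)}$. For (1), the same assumption implies that a one-time cost replacing $B$ must be at least $d^{N-o(1)}$ in polynomial time, and we attain $O(d^N)$.

The lower bound uses concepts of geometrically decreasing frequency, in which the rarer concepts act as noise that hides the more frequent ones. The upper bound reuses polynomial relations among the concepts, which can be collected long before any one concept is identified.

Our lower bounds limit guarantees that, like (1), cover general base models. They make no claim about the real-valued least-squares models used in CONDOR's experiments.

Section 2 reviews earlier work. Section 3 describes the setting and our learner. Section 4 gives the lower and upper bounds, and Section 5 concludes. The two main proofs are in the appendices.

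## 2 Related Work

**Recurring Concepts.** Blum and Chalasani [1992] study learning when the target switches among a few concepts. They give efficient algorithms for two $k$-DNF formulas under oblivious switching, and for two monotone disjunctions using queries. Bousquet and Warmuth [2002] pay only once for identifying each recurring expert, but their time is at least linear in the number of experts, which is $2^d$ here. Herbster et al. [2020] obtain efficient guarantees for kernel predictors of bounded norm. Gafni et al. [2026] study the statistical cost of recurring means.

The closest lower bound is due to Assos et al. [2026]. For exp-concave losses and $k$ switches between two comparators, they prove that polynomial time forces regret $(k\sqrt d)^{1-o(1)}$, under a hypergraphic planted-clique conjecture. Their upper bound is $\widetilde O(kd)$. Like them, we use the learner's loss as a statistical test. Our class is different, so we do not close their gap. For our class, however, the exponents match for every fixed number of concepts and across a range of running times. We know of no earlier result of this kind.

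**Model Reuse.** Analyses of biased regularization bound the error of a new model in terms of the quality of its sources [Kuzborskij and Orabona, 2017; Zhao et al., 2018]. We ask whether good sources can be computed from the stream at all.

**Linearization and LPN.** Multiplying residuals to remove a hidden choice is due to work on subspace clustering [Vidal et al., 2005] and on structured noise [Arora and Ge, 2011]. The baseline $O(d^N+K)$ is the online form of this idea. Raising the degree to trade time for equations is the XL method [Courtois et al., 2000], usually analyzed through Hilbert series under genericity assumptions [Bardet et al., 2004]. We borrow these ideas and the halving principle. Our addition is a prediction and update rule that attains the trade-off on adversarial instances.

Chen et al. [2021] learn mixtures of two incomparable subspaces over $\mathbb F_2$. They also observe that LPN is a mixture of a hyperplane and the whole space, a view that each step of our reduction uses. Reductions to LPN with dependent noise appear in [Golowich et al., 2024]. Our Lemma 1 is an elementary reduction of that type, and the new ingredient is the hierarchy of concepts built on it.

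## 3 Proposed Approach

In each round the learner receives $\mathbf x\in\mathbb F_2^d$, predicts $\hat y\in\mathbb F_2$, and then sees the label $y$. The rounds form $K$ nonempty consecutive epochs, and the learner is told when an epoch begins.

**Definition 1.** A stream is *$N$-recurring* if there are $\mathbf w_1,\dots,\mathbf w_N\in\mathbb F_2^d$ and $c_1,\dots,c_K\in\{1,\dots,N\}$ such that $y=\langle\mathbf w_{c_k},\mathbf x\rangle$ throughout epoch $k$.

The learner knows $d$, $N$ and $K$, but not the $\mathbf w_j$ or the $c_k$. Consecutive epochs may share a concept, as in CONDOR, which also closes an epoch after a maximum period. We write $L_T$ for the number of mistakes. Predictions in $[0,1]$ under absolute loss are covered by randomized rounding.

Consider first $N=2$. Any two examples from the same epoch satisfy

$$
(\langle\mathbf w_1,\mathbf x\rangle-y)(\langle\mathbf w_2,\mathbf x'\rangle-y')=0,
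$$

whichever concept is active. An epoch with $2t$ mistakes therefore yields $t^2$ relations in a space of dimension $(d+1)^2$. If the relations were independent, only about $(d/t)^2$ such epochs could occur. An adversary can make them dependent, and the learner must make progress in that case too.

Our learner, RELIC (**RE**using **L**ow-degree **I**dentities for **C**oncept drift), has two modules.

1. `StageUpdate` keeps either the new products or the lower-degree relations exposed by their dependencies.
2. `PoolUpdate` stores the relations once every possible identity of the current concept has been covered.

### 3.1 Stage Update by Weighted Dimension

The parameters are integers $t\ge1$ and $1\le\kappa\le d/4$. Set

$$
\theta=\kappa/d,\qquad D_0=4N\kappa,\qquad D=D_0+N.
$$

Introduce $Nd$ variables in blocks $\mathbf v_1,\dots,\mathbf v_N$, where $\mathbf v_j$ stands for $\mathbf w_j$. Let $P_a$ be the space of formal polynomials over $\mathbb F_2$ of total degree at most $a$ in these variables.

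A *family* is a tuple $V=(V_0,\dots,V_D)$ of subspaces $V_a\subseteq P_a$, not necessarily nested. Sums, intersections, inclusions and direct-sum complements are taken componentwise. The *weight* of a family is

$$
\mu(V)=\sum_{a=0}^D\theta^a\dim V_a.
$$

It is monotone and satisfies

$$
\mu(U+V)=\mu(U)+\mu(V)-\mu(U\cap V).\tag{2}
$$

For a polynomial $f$ of degree at most one, define the family $fV$ by $(fV)_0=0$ and $(fV)_a=\{fg:g\in V_{a-1}\}$ for $1\le a\le D$.

The learner keeps a family $I$ of established relations, which we call its pool. It works in *cycles* of $N$ stages. Stage $j$ receives a family $G$ of relations that are valid if $c_k<j$. It multiplies them by residuals that vanish if $c_k=j$, and collects the products in a family $A$. It predicts the label that would enlarge $A$ least, so that every mistake gives the larger gain.

After $t$ mistakes, `StageUpdate` forms two families:

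$$
G'_a=G_a\cap A_{a+1}\ \ (a<D),\qquad G'_D=0,\qquad G''=\text{a complement of }I\text{ in }A.\tag{3}
$$

The one of larger weight passes to the next stage.

### 3.2 Pool Update by Relation Reuse

After stage $N$, the relations in $G$ are valid whatever the value of $c_k$, and `PoolUpdate` adds them to $I$. If the epoch ends first, the unfinished cycle is discarded. Algorithm 1 gives the full procedure. Ties and complements are chosen by any fixed efficient rule.

> **Algorithm 1: RELIC**
>
> Initialize $I\leftarrow0$. Start the following cycle at the beginning of each epoch, and again whenever a cycle completes.
>
> 1. For $a\le D_0$, let $G_a$ be a complement of $I_a$ in $P_a$. For $a>D_0$, let $G_a=0$.
> 2. For $j=1,\dots,N$:
>    - Set $A\leftarrow I$.
>    - Repeat until this stage has made $t$ mistakes:
>      - Receive $\mathbf x$, and put $f_b=\langle\mathbf v_j,\mathbf x\rangle-b$ for each label $b$.
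>      - Predict $\hat y\in\arg\min_b\mu(A+f_bG)$.
>      - Receive $y$. If $y\ne\hat y$, set $A\leftarrow A+f_yG$.
>    - `StageUpdate`: replace $G$ by the heavier of $G'$ and $G''$ in (3).
> 3. `PoolUpdate`: set $I\leftarrow I+G$.

## 4 Theoretical Analysis

The analysis has two main parts.

1. The lower bounds apply to all time-bounded learners, including randomized and improper learners that store the entire stream.
2. The upper bound shows that RELIC nearly attains them.

We then extend the mistake bounds to several classes. Hidden constants may depend on fixed parameters such as $N$ and $\epsilon$, except in Theorems 1 and 4, where they are absolute.

### 4.1 Lower Bound Analysis

Let $X\in\mathbb F_2^{n\times d}$, $\mathbf w\in\mathbb F_2^d$ and $\mathbf u\in\mathbb F_2^n$ be uniform, and let $\mathbf e\sim\mathrm{Bernoulli}(\kappa/d)^n$, all independent. Let $\mathrm{Adv}_{d,\kappa}(n,s)$ be the largest difference in acceptance probability that a Boolean circuit of size at most $s$ achieves between $(X,X\mathbf w+\mathbf e)$ and $(X,\mathbf u)$. By fixing their coins, the same bound applies to randomized circuits.

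**Assumption 1 (Low-Noise LPN).** For every fixed $\epsilon\in(0,1)$ and $\kappa=\lceil d^\epsilon\rceil$, we have $\mathrm{Adv}_{d,\kappa}(n,s)\to0$ whenever $n$ and $s$ are polynomial in $d$.

**Assumption 2 (Exponential Low-Noise LPN).** For every fixed $b>0$ and $\epsilon\in(0,1)$, there is $c>0$ such that $\mathrm{Adv}_{d,\kappa}(n,2^{c\kappa})\le2^{-c\kappa}$ for all large $d$, all $n\le d^b$, and all $\log_2d\le\kappa\le d^{1-\epsilon}$.

The rate $d^{-1/2}$ is that of Alekhnovich [2003], and rates as low as $(\log^2d)/d$ are used by Brakerski et al. [2019]. Assumption 2 reflects the known attacks in this range, whose cost is exponential in $\kappa$ [Esser et al., 2017].

We begin with an unconditional reduction. Let $\mathcal U$ denote the distribution of a stream whose instances and labels are all independent and uniform.

**Theorem 1 (Hidden Recurrence).** Let $N\ge2$ and $1\le\kappa\le K$ be integers, and suppose that

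$$
m=\Big\lfloor\frac{d}{4K^{1/N}\kappa^{1-1/N}}\Big\rfloor\ge1.
$$

Put $T=Km$. There is a distribution $\mathcal Q$ over $N$-recurring streams, with $K$ epochs of $m$ independent uniform instances, that every circuit of size $s$ distinguishes from $\mathcal U$ with advantage at most

$$
(N-1)\,\mathrm{Adv}_{d,\kappa}\big(T,\ s+O(Td^2)\big)+2^{1-\kappa}.
$$

The proof is in Appendix A. Since random labels cannot be predicted, we obtain the following bound.

**Theorem 2 (Mistake Lower Bound).** Fix $N\ge2$ and $\epsilon\in(0,1)$, and let $K\le\mathrm{poly}(d)$.

(i) Under Assumption 1, every polynomial-time learner has, on some $N$-recurring stream,

$$
\mathbb E[L_T]=\Omega\big(d\,(K/d^\epsilon)^{1-1/N}+d+K\big).
$$

(ii) Under Assumption 2, if $d\le\tau\le2^{d^{1-\epsilon}}$, then every learner using time $\tau$ per round has, on some $N$-recurring stream,

$$
\mathbb E[L_T]=\Omega\big(d\,(K/\log\tau)^{1-1/N}+d+K\big).
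$$

*Proof.* Presenting the $d$ basis vectors in one epoch under a uniform parity forces $d/2$ expected mistakes. Presenting the first basis vector once in each epoch, with a random choice between two concepts that disagree on it, forces $K/2$.

It remains to force $\Omega(M)$ mistakes, where $M=d(K/\kappa)^{1-1/N}$ and $\kappa$ is chosen below. If $K<\kappa$, then $M<d$. If $m=0$ in Theorem 1, then $M<4K$. The first paragraph covers both cases. Otherwise Theorem 1 applies, and $M/8\le T\le Kd\le d^b$ for a constant $b$.

Consider the test that runs the learner, picks a uniform round, and accepts if the learner erred in that round. It accepts with probability $1/2$ under $\mathcal U$, and with probability $\mathbb E[L_T]/T$ under $\mathcal Q$.

For (i), take $\kappa=\lceil d^\epsilon\rceil$. The test has polynomial size, so its advantage is $o(1)$.

For (ii), the size of the test plus the overhead in Theorem 1 is at most $\tau^{C_1}$ for a constant $C_1\ge1$. Take $c\le1$ from Assumption 2 for the pair $(b,\epsilon/2)$, and set $\kappa=\lceil(C_1/c)\log_2\tau\rceil$. For large $d$, this lies between $\log_2d$ and $d^{1-\epsilon/2}$. The advantage is again $o(1)$.

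In both cases $\mathbb E[L_T]\ge(1/2-o(1))T$ under $\mathcal Q$, so the same holds for some stream in its support. ∎

We next consider the benchmark in (1). A *pool rule* uses the first $k-1$ epochs to produce a nonempty pool $\mathcal H_k$ of models $\mathbb F_2^d\to[0,1]$. It is *polynomial-time* if producing and evaluating all its models takes polynomial time. This covers every efficient choice of CONDOR's model update and eviction policy. We measure $B$ by absolute loss.

**Theorem 3 (Limit of Model Reuse).** Suppose Assumption 1 holds. Fix $N\ge2$ and $\delta\in(0,1)$, and let $K=\lceil d^{N-\delta}\rceil$. For large $d$, there is a distribution over $N$-recurring streams, with $K$ epochs of $m=d^{\Omega(1)}$ independent uniform instances, that has the following properties.

(i) Every polynomial-time learner has $\mathbb E[L_T]\ge(1/2-o(1))T$, and every polynomial-time pool rule has $\mathbb E[B]\ge(1/2-o(1))T$.

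(ii) An exponential-time pool rule has $B\le3Nd$. With probability at least $1-2^{-d/2}$, its pools never exceed $N+1$ models.

*Proof.* Apply Theorem 1 with $\epsilon=\delta/(2N)$ and $\kappa=\lceil d^\epsilon\rceil$. Then $m=\Theta(d^{\epsilon(1+1/N)})$. The claim about learners follows from the test in the previous proof.

Under $\mathcal U$, condition on $\mathcal H_k$ and on the instances of epoch $k$. Each $L_{S_k}(h)$ is then a sum of $m$ independent variables in $[0,1]$ with mean $1/2$. Hoeffding's bound for the maximum of finitely many such sums gives

$$
\mathbb E\Big[\min_{h\in\mathcal H_k}L_{S_k}(h)\Big]\ge\frac m2-\sqrt{\frac m2\ln|\mathcal H_k|}=\Big(\frac12-o(1)\Big)m.
$$

The test that accepts with probability $B/T$ has polynomial size. Theorem 1 therefore transfers this bound to $\mathcal Q$, proving (i).

For (ii), let $r=\lceil2d/m\rceil$. Let $\mathcal H_k$ consist of the zero parity and every parity that fits at least $r$ earlier epochs exactly. Each true concept enters the pool by the end of its $r$-th visit, so $B\le Nrm\le3Nd$.

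Now condition on the concepts and their assignment to epochs. Any other parity fits each epoch independently with probability $2^{-m}$. For large $d$ we have $\log_2K\le m/4$. The probability that some other parity fits $r$ epochs is then at most

$$
2^dK^r2^{-mr}\le2^{d-3mr/4}\le2^{-d/2}.\qquad∎
$$

**Remark 1.** On these streams, the regret term in (1) is $o(T)$. CONDOR thus competes successfully with its pool, but every efficiently built pool is asymptotically no better than guessing. Under Assumption 1, a polynomial-time guarantee

$$
\mathbb E[L_T]\le C(d,N)+O\big(\sqrt{TK\log K}\big)
$$

for $N$-recurring streams therefore requires $C(d,N)\ge d^{N-o(1)}$.

**Remark 2.** Take $\kappa=\lceil d^\epsilon\rceil$ and $K=\lfloor(d/4)^N/\kappa^{N-1}\rfloor$ in Theorem 1, so that $m=1$. Under Assumption 1, a suitably weighted mixture of $N$ noiseless parities is then indistinguishable from random with $d^{N-\delta}$ samples, for any fixed $\delta>0$. Hence the exponent in the $O(d^N)$ sample bound of linearization is optimal for such mixtures.

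### 4.2 Upper Bound Analysis

The following guarantee needs no hardness or distributional assumption. It also holds when the stream is chosen adaptively.

**Theorem 4 (Mistake Upper Bound).** Let $t\ge1$ and $1\le\kappa\le d/4$ be integers. RELIC is deterministic and uses time $(d/\kappa)^{O(N\kappa)}$ per round. On every $N$-recurring stream with $K$ epochs,

$$
L_T\le Nt\Big[K+4N\kappa\Big(1+\frac{2d}{t\kappa}\Big)^N\Big].\tag{4}
$$

In particular, if $\kappa\le K$ and $t=\lceil2Nd/(K^{1/N}\kappa^{1-1/N})\rceil$, then

$$
L_T\le24N^3\,d\,(K/\kappa)^{1-1/N}+12N^2K.\tag{5}
$$

The proof is in Appendix B.

**Remark 3.** For fixed $N$ and $\kappa=1$, the time is polynomial and (5) is $O(dK^{1-1/N}+K)$. This matches Theorem 2(i) within a factor $d^\epsilon$. Taking $t=\kappa=1$ in (4) gives $O(d^N+K)$, so the exponent in Remark 1 is attained too.

**Corollary 1 (Time–Mistake Trade-off).** Suppose Assumption 2 holds. Fix $N\ge2$ and $\epsilon\in(0,1)$. Let $K\le\mathrm{poly}(d)$ and $d^{CN}\le\tau\le2^{d^{1-\epsilon}}$, where $C$ is a sufficiently large absolute constant. With time $\tau$ per round, the optimal worst-case expected number of mistakes on $N$-recurring streams lies between

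$$
\Omega\Big(d\Big(\frac K{\log\tau}\Big)^{1-1/N}+d+K\Big)
\quad\text{and}\quad
O\Big(d\Big(\frac{K\log d}{\log\tau}\Big)^{1-1/N}+d+K\Big).
$$

*Proof.* The lower bound is Theorem 2(ii). For the upper bound, use (5) with $\kappa=\min\{K,\lfloor\log\tau/(CN\log d)\rfloor\}$. ∎

**Remark 4.** Under Assumption 1, the announced boundaries are essential to Theorem 4. This follows from the familiar device of treating noise as drift. Let $\kappa=\lceil d^\epsilon\rceil$ and $K\le\mathrm{poly}(d)$. Take $T=\lfloor Kd/(20\kappa)\rfloor$ LPN examples, and append a coordinate $1$ to each instance. Every label agrees with the parity $(\mathbf w,0)$ or $(\mathbf w,1)$. By Markov's inequality, there are at most $K$ segments of constant concept with probability at least $0.9$. A polynomial-time learner makes $(1/2-o(1))T$ mistakes in expectation, and hence $\Omega(Kd^{1-\epsilon})$ on some such stream.

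### 4.3 Multi-Class Recurring Concepts

For a fixed finite field $\mathbb F_q$, linear forms on $\mathbb F_q^d$ are classifiers with $q$ classes. In LPN over $\mathbb F_q$, each noise coordinate is a uniform nonzero element with probability $\kappa/d$, and zero otherwise.

**Corollary 2.** Theorem 4 holds over every fixed $\mathbb F_q$. Theorems 1 and 2 and Corollary 1 also hold, with the advantage and the assumptions taken over $\mathbb F_q$.

*Proof.* Only Lemma 4 below uses the two labels in the upper bound. Apply its argument to the pair $(\hat y,y)$, for which $f_{\hat y}-f_y$ is a nonzero constant. In Appendix A, replace $2^{-m}$ by $q^{-m}$ in the definition of $\eta$. Lemma 1 holds with the same proof, and all the stated upper estimates remain valid. Finally, a uniform label is mispredicted with probability $1-1/q\ge1/2$. ∎

## 5 Conclusion

For a fixed number $N$ of recurring parities, announced boundaries and polynomially many epochs, efficient learners can improve on restarting by a factor of order $\min\{K^{1/N},d\}$. Under low-noise LPN this is optimal up to a factor $d^\epsilon$, whatever model update is used. The improvement is attained by keeping relations among the unknown concepts. Under exponential LPN, a factor $(\log d)^{1-1/N}$ remains between our bounds, and removing it is left open.

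## Appendix A. Proof of Theorem 1

The proof has three steps.

1. Lemma 1 turns independent noise into noise that randomizes whole epochs.
2. Lemma 2 shows that the labels of the rarest concept are statistically close to uniform.
3. A hybrid argument replaces the remaining concepts by random labels, one at a time.

Put $p=\kappa/d$. Since $K\ge\kappa$ and $m\ge1$, we have $d/(4m)\ge\kappa$, and so $pm\le1/4$. Define

$$
\eta=\frac{1-(1-p)^m}{1-2^{-m}}\le2pm\le\frac12.
$$

The distribution $\mathcal Q$ is as follows. The concepts $\mathbf w_1,\dots,\mathbf w_N$ and all instances are independent and uniform. Independently, the indices $c_k\in\{1,\dots,N\}$ are i.i.d. with

$$
\Pr[c_k\ge j]=\eta^{j-1}\qquad(1\le j\le N).
$$

For $0\le j\le N$, let $\mathcal Q_j$ be obtained by replacing the labels of every epoch with $c_k>j$ by fresh uniform bits. Thus $\mathcal Q_N=\mathcal Q$ and $\mathcal Q_0=\mathcal U$.

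### A.1 Spreading Noise over an Epoch

**Lemma 1.** Let $X\in\mathbb F_2^{m\times d}$ be uniform, let $\mathbf e\sim\mathrm{Bernoulli}(p)^m$, and let $R$ be a uniform invertible $m\times m$ matrix, all independent. Then $RX$ is uniform and independent of $R\mathbf e$, and

$$
R\mathbf e\sim(1-\eta)\,\delta_{\mathbf 0}+\eta\,\mathrm{Unif}(\mathbb F_2^m).
$$

*Proof.* Given any $(R,\mathbf e)$, the matrix $RX$ is uniform. This proves the first claim. Given $\mathbf e\ne\mathbf 0$, the vector $R\mathbf e$ is uniform among nonzero vectors. Each nonzero vector therefore has probability $(1-(1-p)^m)/(2^m-1)=\eta2^{-m}$, as in the stated mixture. ∎

### A.2 The Rarest Concept

**Lemma 2.** The total variation distance between $\mathcal Q_N$ and $\mathcal Q_{N-1}$ is at most $2^{1-\kappa}$.

*Proof.* Let $Z$ count the epochs with $c_k=N$. It is binomial, and the definition of $m$ gives

$$
m\,\mathbb E[Z]\le Km(2pm)^{N-1}=\frac{2^{N-1}K\kappa^{N-1}m^N}{d^{N-1}}\le\frac d{2^{N+1}}\le\frac d8.
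$$

Since $\mathbb E[2^Z]\le e^{\mathbb E[Z]}$, Markov's inequality gives

$$
\Pr[mZ>d/2]\le e^{d/(8m)}\,2^{-d/(2m)}\le2^{-d/(4m)}\le2^{-\kappa}.
$$

Condition on indices for which $mZ\le d/2$. The $mZ$ instances labeled by $\mathbf w_N$ are linearly dependent with probability at most $2^{mZ-d}\le2^{-d/2}\le2^{-\kappa}$.

When these instances are linearly independent, their labels under the uniform vector $\mathbf w_N$ are uniform, conditionally on all instances, indices and other labels. The two distributions then coincide. Adding the two failure probabilities proves the lemma. ∎

### A.3 Proof of the Theorem

Fix $1\le j\le N-1$. Given an LPN challenge with $T$ examples, construct a stream as follows.

1. Split the challenge into $K$ blocks $(X_k,\mathbf y_k)$ of $m$ rows. Replace each block by $(R_kX_k,R_k\mathbf y_k)$, where the $R_k$ are independent uniform invertible matrices.
2. Sample $\mathbf w_1,\dots,\mathbf w_{j-1}$. For each $k$, independently sample $c'_k$ with the distribution of $\min\{c_k,j\}$.
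3. If $c'_k<j$, relabel block $k$ by $\mathbf w_{c'_k}$. If $c'_k=j$, keep its labels.

Suppose the challenge consists of noisy parities, and call its secret $\mathbf w_j$. By Lemma 1, each kept block is labeled by $\mathbf w_j$ with probability $1-\eta$, and has uniform labels otherwise. These choices are independent across blocks and independent of the instances. Since $\Pr[c_k>j\mid c_k\ge j]=\eta$, the stream has distribution exactly $\mathcal Q_j$.

If the challenge is uniform, then every kept block has uniform labels. The stream then has distribution exactly $\mathcal Q_{j-1}$.

For fixed random choices, the transformation needs $O(Km^2d)\le O(Td^2)$ gates. Hence a circuit of size $s$ distinguishes $\mathcal Q_j$ from $\mathcal Q_{j-1}$ with advantage at most $\mathrm{Adv}_{d,\kappa}(T,s+O(Td^2))$. Summing over $j=1,\dots,N-1$ and adding the bound of Lemma 2 proves Theorem 1. ∎

## Appendix B. Proof of Theorem 4

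This proof also has three steps.

1. Lemma 3 shows that the pool contains only true relations.
2. Lemma 4 bounds the weight that can be lost in one stage.
3. Lemma 5 supplies a potential that limits the number of completed cycles.

Call a family *valid* if every polynomial in each of its components vanishes at $(\mathbf w_1,\dots,\mathbf w_N)$. Within a cycle, let $G^{(j)}$ be the value of $G$ after $j$ stages. The pool $I$ stays fixed until the cycle completes.

### B.1 Validity of the Relations

**Lemma 3.** The pool $I$ is always valid. In a cycle during epoch $k$, each family $G^{(j)}$ that is reached satisfies:

(a) $G^{(j)}_a=0$ for $a>D_0+j$;

(b) $G^{(j)}\cap I=0$;

(c) $G^{(j)}$ is valid if $c_k\le j$.

*Proof.* The initial pool is valid. Suppose $I$ is valid at the start of a cycle, and use induction on $j$. For $j=0$, (a) and (b) hold by construction, and (c) is vacuous.

At the end of stage $j$, the family $A$ is the sum of $I$ and the families $f_yG^{(j-1)}$ from the mistake rounds. Thus $A_a=I_a$ for $a>D_0+j$, and the complement $G''$ satisfies (a) and (b). So does $G'$, because $G'\subseteq G^{(j-1)}$.

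If $c_k=j$, every residual $f_y$ of this stage vanishes at the true concepts. If $c_k<j$, the family $G^{(j-1)}$ is valid by induction. In either case $A$ is valid. Every polynomial in $G'$ or $G''$ lies in a component of $A$, which proves (c).

Finally, $c_k\le N$, so $G^{(N)}$ is valid and `PoolUpdate` preserves the validity of $I$. ∎

### B.2 Progress in One Stage

**Lemma 4.** Let $\Lambda=1+2/(t\theta)$. Every completed stage satisfies $\mu(G^{(j)})\ge\mu(G^{(j-1)})/\Lambda$.

*Proof.* Write $G=G^{(j-1)}$, and let $\bar A$ be the value of $A$ at the end of the stage. Define the shifted family $\sigma G$ by $(\sigma G)_0=0$ and $(\sigma G)_a=G_{a-1}$. Lemma 3(a) gives $G_D=0$. Together with (3), this yields

$$
\mu(\sigma G)=\theta\mu(G),\qquad\mu(\sigma G\cap\bar A)=\theta\mu(G').
$$

Consider a mistake round, and let $A\subseteq\bar A$ be the family before the update. Put $\Delta_b=\mu(A+f_bG)-\mu(A)$. Since $f_0-f_1=1$, we have $\sigma G\subseteq f_0G+f_1G$. Therefore

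$$
\begin{aligned}
\Delta_0+\Delta_1
&\ge\mu(A+f_0G+f_1G)-\mu(A)\\
&\ge\mu(A+\sigma G)-\mu(A)\\
&=\mu(\sigma G)-\mu(\sigma G\cap A)\\
&\ge\theta\big(\mu(G)-\mu(G')\big).
\end{aligned}
$$

The first line uses (2) and the inclusion $A\subseteq(A+f_0G)\cap(A+f_1G)$. The third line is (2) again.

The prediction minimizes $\Delta_b$ and is wrong, so $\Delta_y\ge(\Delta_0+\Delta_1)/2$. Summing over the $t$ mistakes gives

$$
\mu(G'')=\mu(\bar A)-\mu(I)\ge\frac{t\theta}2\big(\mu(G)-\mu(G')\big).
$$

Rearranging,

$$
\mu(G)\le\mu(G')+\frac2{t\theta}\,\mu(G'')\le\Lambda\max\{\mu(G'),\mu(G'')\}=\Lambda\,\mu(G^{(j)}).\qquad∎
$$

### B.3 The Potential

Define

$$
\Psi=\sum_{a=0}^D\theta^a\,(\dim P_a-\dim I_a).
$$

This quantity plays the role of the size of the version space in halving.

**Lemma 5.** At all times $1\le\Psi\le e^{2N\kappa}$. At the start of each cycle, $\mu(G^{(0)})\ge\Psi/2$.

*Proof.* We have $\dim P_a=\binom{Nd+a}a$. For $0\le z\le1/2$, the inequality $1-z\ge4^{-z}$ gives

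$$
\sum_{a\ge0}z^a\dim P_a=(1-z)^{-(Nd+1)}\le4^{z(Nd+1)}.\tag{6}
$$

Also $\theta\le1/4$, so $\theta(Nd+1)\le N\kappa+1/4$. Taking $z=\theta$ in (6) yields $\Psi\le4^{N\kappa+1/4}\le e^{2N\kappa}$.

A nonzero constant does not vanish at the true concepts, so Lemma 3 implies $I_0=0$. Hence $\Psi\ge1$ and $\mu(G^{(0)})\ge1$.

Taking $z=2\theta$ in (6) gives

$$
\sum_{a>D_0}\theta^a\dim P_a\le2^{-(D_0+1)}\sum_{a\ge0}(2\theta)^a\dim P_a\le2^{-(4N\kappa+1)}\,2^{4N\kappa+1}=1.
$$

The terms of $\Psi$ with $a\le D_0$ sum to $\mu(G^{(0)})$. Thus $\Psi\le\mu(G^{(0)})+1\le2\mu(G^{(0)})$. ∎

### B.4 Proof of the Theorem

By Lemma 3(b), a completed cycle decreases $\Psi$ by exactly $\mu(G^{(N)})$. By Lemmas 4 and 5, this is at least $\Psi/(2\Lambda^N)$. After $J$ completed cycles,

$$
1\le\Psi\le\exp\Big(2N\kappa-\frac J{2\Lambda^N}\Big),
$$

so $J\le4N\kappa\Lambda^N$. Each epoch contains at most one unfinished cycle, and every cycle has at most $Nt$ mistakes. Hence $L_T\le Nt(K+J)$, which gives (4).

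For (5), put $\rho=(K/\kappa)^{1/N}\ge1$. The stated choice is $t=\lceil2Nd/(\kappa\rho)\rceil$, so

$$
\Lambda^N\le(1+\rho/N)^N\le\rho^N(1+1/N)^N\le eK/\kappa.
$$

Substituting in (4),

$$
L_T\le N(1+4eN)\,tK\le12N^2K\Big(\frac{2Nd}{\kappa\rho}+1\Big)=24N^3d\,(K/\kappa)^{1-1/N}+12N^2K.
$$

Finally, store each subspace by a basis in monomial coordinates. Products, sums, intersections, complements and exact comparisons of weights take time polynomial in $\dim P_D$, by Gaussian elimination and rational arithmetic. Since $4N\kappa\le D\le5N\kappa$ and $d/\kappa\ge4$,

$$
\dim P_D=\binom{Nd+D}D\le\Big(e\Big(1+\frac d{4\kappa}\Big)\Big)^{5N\kappa}\le\Big(\frac{2d}\kappa\Big)^{5N\kappa}.
$$

The time per round is therefore $(d/\kappa)^{O(N\kappa)}$. ∎
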